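# A Polynomial Watched-Literal Scheme for First-Order Clauses of Bounded Treewidth over Ground Trails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briefs et al. lifted the two-watched literal scheme to first-order logic. Their bound on the number of clause instances is exponential in the clause length, and we show that their calculus needs exponentially many instances already at treewidth one. We give a calculus that is likewise sound and complete, reacts to a new trail literal only at watched literals, and needs no inference after backtracking. For ground trails and clauses of treewidth at most $k$, it handles each update in time $s^{2^{O(k)}}$, where $s$ is the input size. This covers arbitrary function symbols and all propagations due to factoring, with terms stored in shared form. The exponent must grow exponentially in $k$. The main tool is a Helly theorem for terms with few variables. Soundness and completeness also hold for non-ground trails.

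**Keywords:** two-watched literal scheme; first-order logic; factoring; treewidth

## 1 Introduction

A clause learning solver repeatedly asks which clauses are false under its trail $M$ and which literals they propagate. In SAT solving, watched literals answer both questions while leaving most clauses untouched [15, 20]. Briefs et al. [3], refining [5], carried this technique over to first-order clauses and ground trails. Their calculus TWFO is sound and complete, and it has three update guarantees [3, Lemmas 7 and 12]:

- A new trail literal causes work only through matching watches.
- A new clause causes work only on that clause.
- Removing a trail literal enables no update rule.

Subsequent work [4] points to TWFO as the practical method for these tasks, and we know of no improvement of its guarantees.

The guarantees say where work starts, but allow a great deal of it. For a clause with $n$ literals and a fixed trail of length $m$, the termination proof of TWFO bounds the instances by $O(2^n(m+1)^n)$. The baseline algorithm of [3] takes $O((m+1)^n)$ steps. Detection is NP-complete in general, so one should ask for a scheme that is polynomial on long clauses of simple structure.

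For conflicts, the answer is known from conjunctive queries: bounded treewidth suffices [6]. The same idea is used to split long rules in answer set programming [14]. Propagation is different because of factoring. The clause
$$P(x,a)\lor P(b,y)$$
propagates $P(b,a)$ on the empty trail, although its literals share no variable. After splitting it into $P(x,a)\lor Q$ and $\neg Q\lor P(b,y)$, nothing propagates. In database terms, propagation asks for one missing fact that would make a query true (see [10] for such repair problems). Without function symbols and with bounded arity, one can try all facts. With function symbols there are infinitely many, and the missing one may be assembled from any subset of the literals.

We give a calculus TWS (two watches with summaries) and prove the following in Theorem 17.

1. TWS is sound and complete and has the three update guarantees. This holds for non-ground trails too, and backtracking and clause addition need no preceding conflict.
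2. It stores at most $(4n-2)(m+1)^n$ records per clause, where $m$ is the length of the *current* trail.
3. For ground trails and clauses of treewidth at most $k$, it stores $(n+m+1)^{2^{O(k)}}$ records per clause. For fixed $k$, every update takes polynomial time.

The exponent in item 3 is optimal up to the constant in $O(k)$, since a clause of treewidth $k$ can have $m^{2^k}$ most general propagations. Factoring is responsible: if no two literals of the clause unify, the exponent drops to $O(k)$.

The calculus applies tabling [18] along a tree decomposition to the case distinction of the baseline algorithm in [3]. The main new step is the proof that the tables stay small. We show that the common instances of any finite number of terms, each with at most $v$ variables, are determined by $6(v+1)4^v$ of these terms. The proof adapts the branching argument for important separators [13, 8] and the sampling method of Clarkson and Shor [9]. It also needs a small-witness lemma, which has analogues for graph separators [1] and for stable terms [11].

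Section 2 fixes notation. Section 3.1 states the problem and proves lower bounds, Section 3.2 proves the Helly theorem, and Section 3.3 develops the calculus. Section 4 compares it with TWFO, and Section 5 concludes.

## 2 Preliminaries

We work in first-order logic without equality. Clauses are non-empty, and $\operatorname{comp}(L)$ is the complement of the literal $L$. A literal is also treated as a term whose top symbol is its signed predicate. We write $\nu(t)$ for the number of distinct variables of $t$, and $t\preceq t'$ if $t'$ is an instance of $t$. The instance is *proper* if it is not a renaming. Most general unifiers (mgus) are idempotent and introduce no new variables.

We add infinitely many constants to the signature, so that a term or tuple is determined up to renaming by its ground instances. A *constraint* is a formula built from equations by $\land$ and $\exists$, interpreted over ground terms. If it is satisfiable and $\sigma$ is an mgu of its equations, with bound variables renamed apart, then the values of a tuple $\bar x$ in its solutions are the ground instances of $\bar x\sigma$. Computed terms are stored as directed acyclic graphs, on which unification takes linear time [16].

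The *variable graph* of a clause joins two variables if they occur in a common literal. The *treewidth* of the clause is that of this graph. In asymptotic bounds we take $k\ge1$.

A *plan* for a clause $C$ is an ordered full binary tree whose leaves are the literal occurrences of $C$. We number them $L_1,\dots,L_n$ from left to right. The *interface* $X_u$ of a node $u$ consists of the variables that occur both below $u$ and in a literal not below $u$. The *width* of the plan is the least $w\ge1$ that bounds all $|X_u|$ and all $\nu(L_i)$.

A clause of treewidth at most $k$ has a plan of width at most $k+1$. To obtain it, attach each literal to a bag containing its variables, root the tree decomposition, and make it binary by copying bags. Then delete subtrees without literals and suppress unary nodes. Every interface lies in a bag. The decomposition can be computed in time $2^{O(k^3)}$ times a polynomial [2].

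## 3 Propagation & Conflict Detection at Bounded Treewidth

We first determine what can be expected of any algorithm. We then prove the result on terms and use it to analyze the calculus.

### 3.1 Problem Statement

A *trail* $M$ is a sequence of literals, no two of which have complementary instances. A literal is *true* if it is an instance of a member of $M$, *false* if its complement is true, and *unassigned* otherwise. For ground trails these are the notions of [3].

**Definition 1.** A clause $C$ is a *conflict* if all literals of some instance $C\sigma$ are false. It *yields* a literal $K$ if some instance $C\sigma$ contains $K$ and all its literals other than $K$ are false. It *propagates* $K$ if it yields $K$ and $K$ is unassigned.

Instances of yielded literals are yielded, and generalizations of unassigned literals are unassigned. The task is to maintain the conflicts of a clause set $N$, together with a set of propagated literals of which every propagated literal is an instance. An update appends a literal to $M$, removes the last literal of $M$, or adds a clause to $N$.

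#### Problem Complexity

Let $f$ be a binary function symbol. For a non-empty set of positions $U\subseteq\{1,2\}^d$, let $t_U$ be the term that has $f$ exactly at the proper prefixes of members of $U$ and distinct variables at all leaves. Terms for different $U$ share no variables.

**Lemma 2.** For all $k,m\ge1$ there are a clause of treewidth $k$ and size $O(k2^k)$ and a ground trail of length $m$ such that the clause is not a conflict and propagates exactly $m^{2^k}$ literals, all ground.

*Proof.* Let $M=Q(a_1)\cdots Q(a_m)$ and
$$C=\bigvee_{p\in\{1,2\}^k}\bigl(P(t_{\{p\}})\lor\neg Q(x_p)\bigr),$$
where $x_p$ is the variable of $t_{\{p\}}$ at position $p$. The variable graph is a disjoint union of cliques with $k+1$ vertices.

No instance of a $P$-literal is false. So there is no conflict, and in a propagating instance all $P$-literals equal one literal $P(T)$ while all $Q$-literals are false. Such an instance exists exactly when $T$ is a complete binary term of depth $k$ with leaves in $\{a_1,\dots,a_m\}$. ∎

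The next lemma shows that the difficulty is not only the size of the output. It also explains why we assume bounded treewidth rather than acyclicity, and why we assume a ground trail.

**Lemma 3.**

1. Under the exponential time hypothesis, there is no computable $\psi$ such that one can decide in time $\psi(k)\,s^{o(2^{k/2})}$ whether a clause of treewidth $k$ propagates some literal under a ground trail. Here $s$ is the input size.
2. This decision problem is NP-hard for acyclic function-free clauses and ground trails.
3. For non-ground trails with function symbols, conflict detection is NP-hard for clauses with one variable.

*Proof.* We reduce from the question whether a simple graph $G$ has a clique of size $q\ge2$. Vertices serve as constants, and $M_G$ lists $E(a,b)$ for all ordered pairs of adjacent vertices.

1\. By adding universal vertices, assume $q=2^d$. This at most doubles $q$. For each two-element set $U\subseteq\{1,2\}^d$, put $P(t_U)$ and $\neg E(x_U,y_U)$ into the clause, where $x_U,y_U$ are the variables of $t_U$ at the positions in $U$. As in Lemma 2, the literals propagated under $M_G$ are the $P(T)$ with $T$ complete of depth $d$ and with pairwise adjacent leaves. The treewidth is $k=2d-1$, so $2^{k/2}\le q$. The algorithm would therefore decide Clique in time $\psi'(q)|G|^{o(q)}$ for a computable $\psi'$, which contradicts the hypothesis [7].

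2\. For each pair $i<j\le q$, take fresh variables $y_1,\dots,y_q$ and the literals $P(y_1,\dots,y_q)$ and $\neg E(y_i,y_j)$. The clause is acyclic, because each connected component has a literal containing all its variables. Under $M_G$ it propagates exactly the $P(a_1,\dots,a_q)$ whose arguments are pairwise adjacent.

3\. Take $\bigvee_{i<j}\neg E_{ij}(x)$ and a $q$-ary function symbol $c$. For all $i<j$ and all adjacent $a,b$, put $E_{ij}(c(y_1,\dots,y_q))\{y_i\mapsto a,\,y_j\mapsto b\}$ on the trail. A value of $x$ falsifies the clause exactly when it is $c$ applied to $q$ pairwise adjacent vertices. ∎

In contrast to item 2, conflicts of acyclic clauses under ground trails can be found in polynomial time [19].

### 3.2 A Helly Theorem for Terms

In this section, generalizations are compared and counted up to renaming. A *sample* is a finite non-empty set $S$ of ground terms. A term *covers* $S$ if all members of $S$ are instances of it. The covers of $S$ are the finitely many generalizations of its least general generalization $g$ [17].

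We describe covers by cuts in the subterm graph of $g$. Fix $g$, and let $V$ be the set of its syntactically distinct non-ground subterms. A *region* is a set $R\subseteq V$ that contains no variable. Its *boundary* $\partial R$ consists of the members of $V\setminus R$ that equal $g$ or are an argument of a member of $R$. Put $b(R)=|\partial R|$.

With a fresh variable $y_s$ for each $s\in V$, define for subterms $s$ of $g$
$$
\phi_R(s)=\begin{cases}
s&\text{if $s$ is ground},\\
f(\phi_R(s_1),\dots,\phi_R(s_j))&\text{if } s=f(s_1,\dots,s_j)\in R,\\
y_s&\text{otherwise},
\end{cases}
$$
and let $g_R=\phi_R(g)$. Conversely, if $t\theta=g$, let $R(t)$ be the region of all non-ground terms $s\theta$ with $s$ a non-variable subterm of $t$.

**Lemma 4 (Regions).**

1. $\nu(g_R)\le b(R)$. If $R\subseteq R'$, then $g_R\preceq g_{R'}\preceq g$.
2. $b(R\cup R')+b(R\cap R')\le b(R)+b(R')$.
3. If $t\preceq g$, then $t\preceq g_{R(t)}$ and $b(R(t))\le\nu(t)$. If $b(R(t))=\nu(t)$, then $t=g_{R(t)}$.
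4. If $t\preceq t'\preceq g$, then $R(t)\subseteq R(t')$.

*Proof.* 1. Only variables $y_s$ with $s\in\partial R$ occur in $g_R$. The required substitutions are $y_s\mapsto\phi_{R'}(s)$ and $y_s\mapsto s$.

2\. Let $\Gamma(R)=R\cup\partial R$, so that $b(R)=|\Gamma(R)|-|R|$. The claim follows from $\Gamma(R\cup R')=\Gamma(R)\cup\Gamma(R')$ and $\Gamma(R\cap R')\subseteq\Gamma(R)\cap\Gamma(R')$.

3\. Let $t\theta=g$ and $R=R(t)$, and put $x\theta'=\phi_R(x\theta)$ for the variables $x$ of $t$. Induction gives $s\theta'=\phi_R(s\theta)$ for every subterm $s$ of $t$, so $t\theta'=g_R$.

Every member of $\partial R$ has the form $s\theta$ for a subterm $s$ of $t$. As it is not in $R$, this $s$ is a variable. Hence $b(R)\le\nu(t)$. In case of equality, $\theta$ maps the variables of $t$ bijectively onto $\partial R$, and $\theta'$ is a renaming.

4\. Let $t'=t\rho$ and $t'\theta=g$. If $s$ is a non-variable subterm of $t$, then $s\rho$ is one of $t'$, and both are mapped to $s\rho\theta$. ∎

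By item 2, if a family of regions is closed under union and intersection, then so is its set of minimizers of $b$.

Call a cover $t$ of $S$ *tight* if no proper instance of $t$ with at most $\nu(t)$ variables covers $S$. The next proof is the branching argument for important separators, applied to $b$.

**Lemma 5 (Few Tight Covers).** A sample has at most $4^v$ tight covers with at most $v$ variables.

*Proof.* Let $t$ be such a cover. Lemma 4 and tightness give $t=g_{R(t)}$. Choose an inclusion-maximal region $R_t$ with $g_{R_t}=t$ and $b(R_t)\le\nu(t)$. Then
$$b(R)>b(R_t)\quad\text{for every region }R\supsetneq R_t.\tag{1}$$
Indeed, otherwise $g_R$ is a covering instance of $t$ with at most $\nu(t)$ variables. It then equals $t$, contradicting maximality.

We build a binary tree of pairs $(P,Z)$, where $P$ is a region and $Z\subseteq\partial P$, starting from $(\emptyset,\emptyset)$. A region $R$ *fits* $(P,Z)$ if $P\subseteq R$ and $R\cap Z=\emptyset$. In that case $Z\subseteq\partial R$. We keep only pairs that some $R_t$ fits.

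For such a pair, let $\lambda$ be the minimum of $b$ over the fitting regions, and let $P^*$ be the greatest minimizer. Then $|Z|\le\lambda\le v$. Every fitting $R_t$ satisfies
$$b(R_t\cup P^*)\le b(R_t)+b(P^*)-b(R_t\cap P^*)\le b(R_t),$$
so $P^*\subseteq R_t$ by (1).

If $\partial P^*=Z$, every fitting $R_t$ has $t=g_{R_t}=g_{P^*}$. The pair becomes a leaf and accounts for one cover.

Otherwise choose $s\in\partial P^*\setminus Z$. The children are $(P^*,Z\cup\{s\})$ and, if $s$ is not a variable, $(P^*\cup\{s\},Z)$. Every fitting $R_t$ fits one of them. In the first child, $|Z|$ grows and $\lambda$ does not decrease. In the second, $\lambda$ grows because $P^*$ was the greatest minimizer.

Since $0\le\lambda+|Z|\le2v$, the tree has depth at most $2v$ and at most $4^v$ leaves. ∎

For a cover $t$ of a sample $B$, let $\lambda_t(B)$ be the least number of variables of an instance of $t$ that covers $B$.

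**Lemma 6.** Among the instances of $t$ that cover $B$ and have $\lambda_t(B)$ variables, one generalizes all the others.

*Proof.* Let $g$ be the least general generalization of $B$, and let $\lambda=\lambda_t(B)$. For each region $R\supseteq R(t)$, the term $g_R$ is an instance of $t$ covering $B$, so $b(R)\ge\lambda$.

If $t'$ is one of the instances in the statement, Lemma 4 gives $R(t')\supseteq R(t)$, then $b(R(t'))=\lambda$, and then $t'=g_{R(t')}$. The regions $R\supseteq R(t)$ with $b(R)=\lambda$ have a least member $R_*$. The term $g_{R_*}$ is as required. ∎

**Lemma 7 (Small Witnesses).** If $t$ is tight for $S$, then it is tight for a sample $B\subseteq S$ with $|B|\le2\nu(t)+1$.

*Proof.* Let $q=\nu(t)$, and start with any singleton $B\subseteq S$. Suppose $\lambda_t(B)<q$. The term given by Lemma 6 is then a proper instance of $t$, so by tightness it misses some $s\in S$. All its instances miss $s$ too. Hence adding $s$ to $B$ increases $\lambda_t(B)$. After at most $q$ steps we reach $B_0$ with $|B_0|\le q+1$ and $\lambda_t(B_0)=q$.

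Call a proper instance $t\rho$ *bad* if it covers $B_0$ and has at most $q$ variables. It then has exactly $q$. As $\rho$ is not a renaming, $x\rho$ is a non-variable term for some variable $x$ of $t$.

Fix an $x$ for which this happens. The top symbol $f$ of $x\rho$ is that of the value of $x$ in every member of $B_0$. So all bad terms with non-variable $x\rho$ are instances of $t_x=t\{x\mapsto f(\bar y)\}$, where $\bar y$ are distinct fresh variables. Moreover, $\lambda_{t_x}(B_0)=q$. By Lemma 6, a single instance of $t_x$ with $q$ variables generalizes all these bad terms. It is a proper instance of $t$, so it misses some $s_x\in S$.

Add these at most $q$ terms $s_x$ to $B_0$. No bad term covers the resulting sample, so $t$ is tight for it. ∎

**Theorem 8 (Helly Theorem).** Let $h(v)=6(v+1)4^v$. Every finite non-empty family of terms with at most $v$ variables each has a non-empty subfamily of at most $h(v)$ terms with the same common ground instances.

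*Proof.* Let $t_1,\dots,t_p$ be a minimal non-empty subfamily with the same common ground instances, and assume $p\ge2$. For each $j$, choose a ground term $s_j$ that is an instance of all $t_i$ with $i\ne j$ but not of $t_j$. The $s_j$ are distinct.

Among the instances of $t_j$ that have at most $v$ variables and cover $S_j=\{s_i:i\ne j\}$, choose a $\preceq$-maximal one $t_j'$. It is tight for $S_j$ and misses $s_j$. In particular, the $t_j'$ are distinct. By Lemma 7, $t_j'$ is tight for some $B_j\subseteq S_j$ with $|B_j|\le2v+1$. It is then tight for every sample between $B_j$ and $S_j$.

Let $d=2v+2$, and form a random set $S$ by keeping each $s_i$ independently with probability $1-1/d$. The event that $B_j\subseteq S$ and $s_j\notin S$ has probability at least
$$\frac1d\Bigl(1-\frac1d\Bigr)^{d-1}\ge\frac1{ed}.$$
When it occurs, $t_j'$ is tight for $S$. By Lemma 5, at most $4^v$ of these events occur together. Taking expectations gives $p\le ed\,4^v\le h(v)$. ∎

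### 3.3 A Two-Watched Literal Scheme with Summaries

The calculus traverses a plan from left to right. Each literal is either falsified by the trail or unified with the literal to be propagated. Partial instances are merged when they agree on that literal and on the current interface. We treat a fixed trail first and updates afterwards.

#### The Calculus State

Each clause has its own plan. A special variable $z$ stands for the literal to be propagated. For a constraint $\varphi$ and a node $u$, let $[\varphi]_u$ be $\varphi$ with all free variables outside $\{z\}\cup X_u$ existentially quantified. Equivalent constraints are identified.

A *summary* at $u$ is a satisfiable constraint $[\varphi]_u$. It is stored as the tuple $(z,X_u)\sigma$, up to renaming, where $\sigma$ is an mgu of $\varphi$. The entry $z\sigma$ is its *candidate*.

A state is a pair $(M;O)$ of a trail and a set of *records*, which are of two kinds.

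- A *call* $(u;\alpha)$ says that the traversal has reached $u$ with summary $\alpha$.
- An *answer* $(u;\alpha;\beta)$ says that it can then leave $u$ with summary $\beta$.

Each record carries a number, its *stamp*. For every clause $C\in N$, the set $O$ contains the *root call* $(\mathrm{root}_C;\top)$ with stamp $0$, where $\top$ is the trivial constraint.

A call $(i;\alpha)$ at leaf $i$ *watches* the literal obtained from $L_i$ by replacing the variables of $X_i$ by their entries in $\alpha$, renamed apart from $C$.

The output is read from the answers at the root. The clause $C$ is *flagged* if one of them has a variable as its resulting candidate. The resulting candidates that are literals form the set $F(C)$.

#### The Calculus Rules

For a leaf $i$, a trail literal $H$ with its variables renamed to fresh variables $\bar y$, and a special symbol $*$, put
$$\Phi_i(H):=\exists\bar y\;\bigl(L_i=\operatorname{comp}(H)\bigr),\qquad \Phi_i(*):=(L_i=z).$$
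There are five *internal rules*. In them, $i$ is a leaf and $u$ is an inner node with children $u_1,u_2$.

**Falsify.** From $(i;\alpha)$ and $H\in M$, add $(i;\alpha;[\alpha\land\Phi_i(H)]_i)$.

**Factorize.** From $(i;\alpha)$, add $(i;\alpha;[\alpha\land\Phi_i(*)]_i)$.

**EnterLeft.** From $(u;\alpha)$, add $(u_1;[\alpha]_{u_1})$.

**EnterRight.** From $(u;\alpha)$ and $(u_1;[\alpha]_{u_1};\beta_1)$, add $(u_2;[\alpha\land\beta_1]_{u_2})$.

**Return.** From $(u;\alpha)$, $(u_1;[\alpha]_{u_1};\beta_1)$ and $(u_2;[\alpha\land\beta_1]_{u_2};\beta_2)$, add $(u;\alpha;[\alpha\land\beta_1\land\beta_2]_u)$.

A rule applies if its premises are present, the new constraint is satisfiable, and the new record is not in $O$ under any stamp. The new stamp is the maximum of the stamps of the premises and, for Falsify, the position of $H$ in $M$. The constraint in Falsify is satisfiable exactly when the watched literal unifies with $\operatorname{comp}(H)$.

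#### Properties

Let $\operatorname{Cl}(N,M)$ be the set of records derivable from the root calls, ignoring stamps. We first show that summaries lose no relevant information.

**Lemma 9 (Composition).** Let $A$ be a constraint whose free variables other than $z$ occur in literals not below $u$.

1. If the free variables of $B$ other than $z$ occur below $u$, then $[A\land B]_u=[[A]_u\land B]_u$.
2. Let $u$ have children $u_1,u_2$, and let the free variables of $B_j$ other than $z$ occur below $u_j$. Put $\alpha=[A]_u$, $\beta_1=[A\land B_1]_{u_1}$ and $\beta_2=[A\land B_1\land B_2]_{u_2}$. Then
$$[\alpha]_{u_1}=[A]_{u_1},\qquad[\alpha\land\beta_1]_{u_2}=[A\land B_1]_{u_2},\qquad[\alpha\land\beta_1\land\beta_2]_u=[A\land B_1\land B_2]_u.$$

*Proof.* 1. A free variable of $A$ outside $\{z\}\cup X_u$ is not free in $B$.

2\. A variable outside $\{z\}\cup X_u\cup X_{u_1}\cup X_{u_2}$ is free in at most one of $A,B_1,B_2$. We may quantify it there without changing any bracketed expression. Afterwards the free variables of $A$, $B_1$ and $B_2$ other than $z$ lie in $X_u$, $X_{u_1}$ and $X_{u_2}$, respectively. In particular, $A=\alpha$.

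Now $A\land B_1$ implies $\beta_1$, and $\beta_1$ implies $B_1$. So $\alpha\land\beta_1=A\land B_1$. In the same way, $\alpha\land\beta_1\land\beta_2=A\land B_1\land B_2$. The three equations follow. ∎

A *choice* $\gamma$ for a set of leaves assigns to each of them a trail literal or $*$. We write $\Phi_\gamma=\bigwedge_i\Phi_i(\gamma(i))$.

**Lemma 10 (Invariants).** For summaries $\alpha,\beta$ at $u$:

1. $(u;\alpha)\in\operatorname{Cl}(N,M)$ if and only if $\alpha=[\Phi_\gamma]_u$ for a choice $\gamma$ for the leaves to the left of $u$.
2. $(u;\alpha;\beta)\in\operatorname{Cl}(N,M)$ if and only if $(u;\alpha)\in\operatorname{Cl}(N,M)$ and $\beta=[\alpha\land\Phi_\eta]_u$ for a choice $\eta$ for the leaves below $u$. In this case $\beta=[\Phi_\gamma\land\Phi_\eta]_u$ for every $\gamma$ as in item 1.

*Proof.* The last sentence follows from Lemma 9.1.

*Only if.* We use induction on derivations. Root calls and the two leaf rules are immediate. In the other rules, $\alpha=[A]_u$ with $A=\Phi_\gamma$ by induction. EnterLeft is covered by the first equation of Lemma 9.2.

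For EnterRight and Return, induction gives $\beta_1=[[A]_{u_1}\land B_1]_{u_1}=[A\land B_1]_{u_1}$, where $B_1$ comes from a choice below $u_1$. The second equation now covers EnterRight. For Return it gives, in the same way, $\beta_2=[A\land B_1\land B_2]_{u_2}$, where $B_2$ comes from a choice below $u_2$. By the third equation and Lemma 9.1, the new summary is $[\alpha\land B_1\land B_2]_u$.

*If, item 2.* We use induction on the height of $u$. At a leaf, apply Falsify or Factorize. At an inner node, write $\alpha=[A]_u$ by the direction just proved, and split $\Phi_\eta$ into $B_1\land B_2$. The constraint $A\land B_1\land B_2$ is satisfiable by Lemma 9.1. Apply in turn EnterLeft, the induction hypothesis at $u_1$, EnterRight, the induction hypothesis at $u_2$, and Return. By Lemma 9, the intermediate answers have the summaries $\beta_1,\beta_2$ of that lemma, and the result is $(u;\alpha;\beta)$.

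*If, item 1.* We use induction on the depth of $u$. The root call is present. For a left child, apply EnterLeft to the call that $\gamma$ gives at the parent. For a right child, split $\gamma$ into the part left of the parent and the part below the left sibling. Then apply EnterLeft, item 2 at the sibling, and EnterRight. In both cases Lemma 9 identifies the resulting summary as $[\Phi_\gamma]_u$. ∎

The next lemma shows that the traversal never passes a second non-false literal.

**Lemma 11 (Two-Watched Invariant).** Every literal watched at leaf $i$ in $\operatorname{Cl}(N,M)$ is, up to renaming, $L_i\sigma$ for some $\sigma$ such that $L_1\sigma,\dots,L_{i-1}\sigma$ contain at most one distinct non-false literal. In a ground clause without repeated literals, the non-false watched literals are exactly the first two non-false literals, or all of them if there are fewer.

*Proof.* Take $\gamma$ from Lemma 10.1 and an mgu $\sigma$ of $\Phi_\gamma$. Each earlier literal becomes false or equal to $z\sigma$. The variables of $L_i$ outside $X_i$ do not occur in $\Phi_\gamma$, so the watch is a renaming of $L_i\sigma$. In the ground case, a satisfiable choice for the leaves left of $i$ exists exactly when at most one of them is non-false. ∎

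**Lemma 12 (Soundness and Completeness).** Let $O=\operatorname{Cl}(N,M)$ and $C\in N$. Then $C$ is flagged if and only if it is a conflict. It yields $K$ if and only if $K$ is an instance of a member of $F(C)$.

*Proof.* By Lemma 10, the candidates of root answers are the terms $z\sigma$, where $\sigma$ is an mgu of $\Phi_\eta$ for a choice $\eta$ for all leaves.

If $\eta$ does not use $*$, then $z\sigma$ is a variable and all literals of $C\sigma$ are false. Otherwise $z\sigma$ is a literal of $C\sigma$ and all other literals are false. Then $C$ yields $z\sigma$ and all its instances.

Conversely, let $C\tau$ witness that $C$ yields $K$. Put $\eta(i)=*$ if $L_i\tau=K$. Otherwise let $\eta(i)$ be a trail literal of which $\operatorname{comp}(L_i\tau)$ is an instance. Then $\tau$, the binding $z\mapsto K$ and the matchers of the fresh copies of the trail literals together unify the equations of $\Phi_\eta$. So $K$ is an instance of $z\sigma\in F(C)$. For a conflict, the same construction gives a satisfiable choice without $*$. ∎

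We now use the Helly theorem to count records.

**Lemma 13 (Size).** Let $C$ have $n$ literals and a plan of width $w$, and let $m=|M|$. The number of records of $C$ in $\operatorname{Cl}(N,M)$ is at most

1. $(4n-2)(m+1)^n$ in all cases;
2. $(n+m+1)^{2^{O(w)}}$ if $M$ is ground;
3. $(n+m+1)^{O(w)}$ if $M$ is ground and no two literal occurrences of $C$ unify;
4. $s^{O(w+r)}$ if $C$ and $M$ are function-free, with arities at most $r$ and total size at most $s$, where $s\ge2$.

*Proof.* 1. The plan has $2n-1$ nodes. By Lemma 10, a call or an answer at a given node is determined by a choice for a fixed set of leaves. There are at most $(m+1)^n$ such choices.

For the other items, it suffices to bound the number $\Sigma$ of summaries $[\Phi_\gamma]_u$ at a node $u$, since $u$ has at most $\Sigma+\Sigma^2$ records.

2\. Let $\Phi_\gamma$ be satisfiable with mgu $\sigma$, and let $I=\gamma^{-1}(*)$. Since $M$ is ground, the equations for leaves outside $I$ bind all variables of these leaves to ground terms. Call this substitution $\theta$. Over all choices, each variable has at most $nm$ possible values $x\theta$.

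If $I=\emptyset$, the candidate is a variable. Otherwise consider the family of terms
$$L_i\operatorname{mgu}(L_i,L_j)\quad(i,j\in I),\qquad\quad L_i\{x\mapsto x\theta\}\quad(i\in I,\ x\in\operatorname{vars}(L_i)\cap\operatorname{dom}\theta).\tag{2}$$
We claim that its common ground instances are exactly the ground instances of $z\sigma$.

The value of $z$ in a solution of $\Phi_\gamma$ is clearly an instance of every term in (2). Conversely, let $K$ be a common ground instance. The terms with $i=j$ give unique matchers $\tau_i$ on $\operatorname{vars}(L_i)$ with $L_i\tau_i=K$. For $\mu=\operatorname{mgu}(L_i,L_j)$ we have $K=L_i\mu\rho=L_j\mu\rho$ for some $\rho$. Thus $\tau_i$ and $\tau_j$ are restrictions of $\mu\rho$ and agree on shared variables. The terms of the second kind force each $\tau_i$ to agree with $\theta$. Hence $\theta$, the $\tau_i$ and $z\mapsto K$ form a solution of $\Phi_\gamma$, which proves the claim.

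Every term in (2) has at most $2w$ variables. All of them come from a pool of at most $p=n^2+n^2wm$ terms that does not depend on $\gamma$. By Theorem 8, at most $h(2w)$ members of the pool determine the ground instances of $z\sigma$, and hence $z\sigma$ up to renaming. So there are at most $1+p^{h(2w)}$ candidates.

Given the candidate, the entry of a variable $x\in X_u$ is determined as follows.

- If $x\in\operatorname{dom}\theta$, it is one of at most $nm$ ground terms.
- Otherwise, if $x$ occurs in $L_i$ for some $i\in I$, it is determined by $i$, because $L_i\sigma=z\sigma$.
- Otherwise it is a variable that occurs nowhere else in the tuple.

Therefore
$$\Sigma\le\bigl(1+p^{h(2w)}\bigr)(nm+n+1)^w\le(n+m+1)^{2^{O(w)}}.$$

3\. Now $|I|\le1$, so the candidate is a variable or some $L_i\theta$. This leaves at most $1+n(nm+1)^w$ candidates. The other entries are counted as in item 2.

4\. A summary consists of at most one signed predicate and at most $r+w$ arguments. Up to renaming, each argument is one of at most $s$ constants or one of $r+w$ variables. As $r$ may be taken to be at most $s$, and $w\le s$, we get $\Sigma\le(n+1)(3s)^{r+w}$. ∎

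#### Incremental Updates

Runs start in $(\varepsilon;\emptyset)$. As in [3], three *steering rules* change the problem.

**AddLiteral$(H)$.** $(M;O)\Rightarrow(MH;O)$, provided $MH$ is a trail.

**RemoveLiteral.** $(MH;O)\Rightarrow(M;O')$, where $O'$ consists of the records of $O$ with stamp at most $|M|$.

**AddClause$(C)$.** Choose a plan for the new clause $C$ and add its root call with stamp $0$.

**Definition 14 (Reasonable Run).** A run is *reasonable* if steering rules are used only when no internal rule applies, and every internal step has the least stamp among the applicable ones.

The preference for small stamps makes a newly added clause process the trail prefix by prefix.

**Example 15.** Let $C=\neg Q(x,y)\lor P(y,x')\lor P(y',b)$ with plan $((1,2),3)$. Leaves 1 and 2 have interface $\{y\}$, and all other interfaces are empty.

After AddClause$(C)$, the first two literals are watched. They do not unify, so leaf 3 has no call.

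After AddLiteral$(Q(a,c))$, Falsify produces the summary $(z,c)$ at leaf 1. A new call at leaf 2 watches $P(c,x')$, and Factorize makes this literal the candidate. At leaf 3, Factorize refines it to $P(c,b)$, which enters $F(C)$.

After AddLiteral$(Q(b,c))$, Falsify would produce $(z,c)$ again. No rule applies, although $C$ has a new propagating instance.

Let $M_\ell$ be the prefix of $M$ of length $\ell$. The *level* of a record in $\operatorname{Cl}(N,M)$ is the least $\ell$ for which it lies in $\operatorname{Cl}(N,M_\ell)$.

**Lemma 16 (Stamps are Levels).** In every state of a reasonable run, $O\subseteq\operatorname{Cl}(N,M)$, and the stamp of each record equals its level. If no internal rule applies, then $O=\operatorname{Cl}(N,M)$.

*Proof.* We use induction along the run. Let an internal step add a record with stamp $j$. Its premises lie in $\operatorname{Cl}(N,M_j)$, and any trail literal used lies in $M_j$. So its level $\ell$ is at most $j$.

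Suppose $\ell<j$. In a derivation of the record over $M_\ell$, take the first record not yet in $O$. It is not a root call, and its premises are in $O$ with stamps at most $\ell$. So a step with stamp at most $\ell$ was applicable, a contradiction.

AddLiteral changes no level. AddClause adds a record of level $0$ and changes no other level, since rules never mix clauses. RemoveLiteral deletes exactly the stored records that are not derivable over the shorter trail.

Finally, if no internal rule applies, then $O$ contains the root calls and is closed under the rules. ∎

**Theorem 17 (Two-Watched Literal Scheme with Summaries).** Every reasonable run has the following properties.

1. *Detection.* Whenever no internal rule applies, a clause $C\in N$ is flagged exactly when it is a conflict, and it propagates exactly the unassigned instances of members of $F(C)$. For a flag or a member of $F(C)$, a witnessing clause instance can be recovered in polynomial time.

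2. *Updates.* The following hold until the next steering step.
   - After AddLiteral$(H)$, every internal step either applies Falsify with $H$ to a call whose watch unifies with $\operatorname{comp}(H)$, or has a newly created premise.
   - After AddClause$(C)$, only records of $C$ are used or created.
   - After RemoveLiteral, no internal rule applies.

3. *Space.* At all times, the records of each clause obey the bounds of Lemma 13 for the current trail. In particular, the internal rules terminate.

4. *Time.* Suppose all clauses have treewidth at most $k$ and receive plans as in Section 2. Let $s\ge2$ bound the total size of $N$ and $M$ before and after a steering step. That step and all internal steps following it take time
   - $s^{2^{O(k)}}$ if the trail is ground;
   - $s^{O(k)}$ if the trail is ground and no clause has two unifiable literal occurrences;
   - $s^{O(k+r)}$ if clauses and trail are function-free with arities at most $r$, whether or not the trail is ground.

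   The last two bounds exclude the one-time computation of each plan.

*Proof.* 1. Combine Lemmas 12 and 16. For witnesses, let each answer remember its premises and, at a leaf, the trail literal or $*$ that was used. Following the answer premises from the root visits each plan node once and recovers the choice $\eta$ from the proof of Lemma 10. An mgu of $\Phi_\eta$ gives the instance.

2\. No internal rule applied before the steering step. So each later step uses a new record or the new trail literal, which gives the first two claims. By Lemma 16, RemoveLiteral turns $\operatorname{Cl}(N,MH)$ into $\operatorname{Cl}(N,M)$, and this set is closed under the rules.

3\. This follows from Lemmas 13 and 16, since each internal step adds a record.

4\. Store summaries with maximal sharing and with variables numbered by first occurrence, so that equality can be tested in polynomial time. By Lemma 10, each summary comes from an mgu of at most $n$ equations whose sides are $z$ or copies of input literals. Its graph therefore has size polynomial in $s$, and each rule can be tested and executed in polynomial time.

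A rule has at most three premises, so an applicable step of least stamp can be found in time polynomial in $s$ and $|O|$. The number of internal steps is at most the final size of $O$. Now apply Lemma 13 with $w\le k+1$. Computing a plan takes time $2^{O(k^3)}s^{O(1)}$, which the first bound absorbs. ∎

## 4 Worst-Case Evaluation

We first show that the exponential bound for TWFO is not an artifact of its analysis. We use three facts about that calculus [3, Section 3.3].

- It stores clause instances, including the input clauses. Each has two watched literals, which are distinct unless all its literals are equal.
- If a minimal grounding $\tau$ makes a watched literal of a stored instance $D$ false, then CreateInstance adds $D\tau$ unless it is already stored.
- UpdateWatched applies if one watch is false, the other is not true, and some unwatched literal is unassigned.

**Lemma 18 (Separation).** Let
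$$C_n=Q\lor\neg E_1(x_0,x_1)\lor\dots\lor\neg E_n(x_{n-1},x_n),$$
and let $M$ list all $nd^2$ atoms $E_i(a,b)$ over $d$ constants. The clause has treewidth one, is not a conflict, and propagates only $Q$. Once its internal rules are exhausted on $M$, TWFO stores at least $d^{n+1}$ instances, however the watches are chosen. With a plan of width two, TWS stores $(n+d)^{O(1)}$ records.

*Proof.* The statements about the clause are immediate, and the bound for TWS is Lemma 13.3.

Let $\sigma$ map $x_0,\dots,x_n$ into the $d$ constants. Among the stored instances that generalize $C_n\sigma$, take one, $D$, with the fewest variables. Every watched $E$-literal of $D$ is ground. Otherwise, grounding it as in $C_n\sigma$ would make it false, and the resulting instance, which has fewer variables, would be stored.

The two watches are distinct, so at least one is an $E$-literal, and this watch is false. No literal of $D$ is true. A non-ground literal of $D$ would be unwatched and unassigned, and would enable UpdateWatched. Hence $D=C_n\sigma$. The $d^{n+1}$ substitutions give distinct clauses. ∎

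Among restrictions on the variable graph, bounded treewidth is also the exact limit of tractability.

**Corollary 19.** Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and let $\mathcal G$ be a recursively enumerable class of graphs. For ground trails and clauses with variable graph in $\mathcal G$, the existence of a propagation is decidable in polynomial time if and only if $\mathcal G$ has bounded treewidth.

*Proof.* For bounded treewidth, use Theorem 17 and test whether $F(C)$ has an unassigned member.

Conversely, under the stated assumptions, Boolean conjunctive queries with graph in $\mathcal G$ can be evaluated in polynomial time only if $\mathcal G$ has bounded treewidth [12]. A query $\exists\bar x\bigwedge_iA_i$ holds in a database $M$ exactly when $Q\lor\bigvee_i\neg A_i$ propagates some literal under $M$, where $Q$ is a fresh nullary predicate. This is the reduction of [3, Corollary 3], and it preserves the graph. ∎

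These comparisons concern the worst case, and we have not implemented TWS. On particular inputs TWFO may be faster, because it chooses its watches freely and leaves them in place when backtracking. TWS follows its plan and restores earlier watches by deleting records, much as head/tail lists restore their pointers [20]. Each deletion can be charged to the step that created the record.

## 5 Conclusion

Over ground trails, watched literals can detect all conflicts and propagations of first-order clauses of bounded treewidth in polynomial time, including those that arise from factoring with function symbols. The clause length disappears from the exponent because boundedly many simple terms determine each candidate.

For listing the propagations at treewidth $k$, our proofs place the optimal exponent between $2^k$ and $O(k\,16^k)$. Determining the exact base remains open, as does an experimental comparison with TWFO.
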